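\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,hyperref}
\newtcolorbox{problemBox}{colback=white,colframe=black,boxrule=0.5pt}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{claim}{Claim}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\score}{sc}

\title{Minimising Blocking Pairs Takes Superexponential Time under ETH:\\ Tight Bounds for Almost-Stable and Deviator-Stable Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a stable matching does not exist, or is too small, a standard remedy is to minimise the number of blocking pairs. Glitzner, Kwanashie and Manlove recently generalised this objective by counting only the pairs that contain a designated \emph{deviator}. Assuming the Exponential Time Hypothesis (ETH), we determine the time needed to solve these problems on $n$ agents, up to a constant factor in the exponent.

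We prove two lower bounds, both for strict preferences and for the classical case in which everyone is a deviator. Under ETH, a maximum-cardinality matching with the fewest blocking pairs in a {\sc Stable Marriage} instance with incomplete lists cannot be found in $2^{o(n\log n)}$ time, so exhaustive search has an exponent of optimal order. Under the same hypothesis, a matching with the fewest blocking pairs in a {\sc Stable Roommates} instance cannot be found in $2^{o(n\log\log n)}$ time, even if all lists are complete.

The second bound is tight as well: $2^{O(n\log\log n)}$ time suffices for every set of deviators. By contrast, the number of blocking deviators can be minimised in $2^{O(n)}$ time in both settings.
\end{abstract}

\section{Introduction}

In {\sc Stable Marriage} ({\sc smi}) and {\sc Stable Roommates} ({\sc sri}), agents rank their acceptable partners, and the goal is a matching in which no two agents would rather be together \cite{GS}. Such a matching can be found in polynomial time whenever there is one \cite{GS,Irving}. A roommates instance may have none, however, and the stable matchings of a marriage instance may leave more agents single than necessary. This leads to two well-studied {\sf NP-hard} problems: minimising the number of blocking pairs over all matchings of an {\sc sri} instance \cite{ABM}, and over the maximum-cardinality matchings of an {\sc smi} instance \cite{BMMi}.

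Glitzner, Kwanashie and Manlove \cite{GKM} refined both problems by separating \emph{deviators}, who act on blocking pairs, from \emph{conformists}, who do not take the initiative. They considered four objectives. One can count either the blocking pairs that contain a deviator or the blocking deviators themselves, and one may or may not insist on maximum cardinality. In their classification the four behave almost identically. Each is {\sf NP-hard} already for optimum value zero, and each is fixed-parameter tractable in the number of deviators together with the list length. Their parametrised algorithms begin by trying every partner for every deviator, which can take $n^{\Theta(n)}$ time.

\medskip\noindent\textbf{Question:} Is it necessary to search through the possible partners?\medskip

There are reasons to expect that it is not. An instance has only $2^{O(n)}$ stable matchings \cite{KOW,PP}. Moreover, Miyazaki and Tamaki \cite{MT} have recently solved another central hard problem of the area, maximum weakly stable matching with ties, in $2^{O(n)}$ time. To our knowledge, no earlier hardness result excludes a similar algorithm for minimising blocking pairs.

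\medskip\noindent\textbf{Question:} Does it matter whether we count pairs or agents, and whether the matching must have maximum cardinality?

\subsection{Our Contributions}

We answer both questions under ETH. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume ETH. There is a constant $\delta>0$ such that, for instances with $n$ agents and strict preferences,
\begin{enumerate}
\item[(a)] no $O(2^{\delta n\log n})$-time algorithm minimises the number of blocking pairs over the maximum-cardinality matchings of an {\sc smi} instance;
\item[(b)] no $O(2^{\delta n\log\log n})$-time algorithm minimises the number of blocking pairs over the matchings of an {\sc sri} instance, even if all preference lists are complete.
\end{enumerate}
\end{theorem}

These are the problems of \cite{BMMi} and \cite{ABM}, so the bounds carry over to their deviator versions. Part (a) is matched by exhaustive search. To show that (b) is tight, we include a deterministic $2^{O(n\log\log n)}$-time algorithm for an arbitrary set of deviators. The same method minimises the number of blocking deviators in $2^{O(n)}$ time. Under ETH, the four objectives of \cite{GKM} therefore fall into three different levels of difficulty.

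To prove (a) we must store $\Theta(\log n)$ bits of a formula in each agent's choice of partner. The obstacle is that two agents can form at most one blocking pair, and that pair has no weight. The obvious ways of creating weights or repeated constraints copy agents, which we cannot afford. We instead write down a quadratic objective that does have large coefficients. We then add penalties on a few sums whose values are guessed in advance. The penalties vanish on the intended solution, and they cancel the large coefficients exactly. What remains is spread thinly enough to be expressed by preference lists.

For (b) we must also force every agent to be matched while increasing the number of agents by only a constant factor. We construct a shared gadget that charges $P$ blocking pairs for each unmatched agent and uses $2n+2^{O(P)}$ extra agents. This allows $P$ to be a power of $\log n$, which is enough to store $\Theta(\log\log n)$ bits per agent.

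\subsection{Structure of the Paper}

Section~\ref{sec:background} fixes notation and reviews earlier work. Theorem~\ref{thm:main} is proved in Section~\ref{sec:lower}, first for bipartite and then for general instances. Section~\ref{sec:upper} supplies the upper bounds. Section~\ref{sec:conclusion} collects the results in a table and lists open questions.

\section{Background}\label{sec:background}

\subsection{Formal Definitions}

\begin{definition}[Instances and matchings]
An {\sc sri} instance $I=(A,\succ)$ has a set $A$ of $n$ agents. Each agent $u$ has a strictly ordered list $\succ_u$ of other agents, and $u$ lists $v$ exactly when $v$ lists $u$. Such a pair is \emph{acceptable}. If the graph of acceptable pairs is bipartite, then $I$ is an {\sc smi} instance, and its two sides are called men and women. A \emph{matching} $M$ is a set of disjoint acceptable pairs, and $M(u)$ is the partner of $u$. It is \emph{perfect} if nobody is unmatched.
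\end{definition}

\begin{definition}[Blocking]
An acceptable pair $\{u,v\}$ \emph{blocks} $M$ if $v\succ_u M(u)$ and $u\succ_v M(v)$, where being unmatched is worse than having any listed partner. We write $bp(M)$ for the set of blocking pairs. For a set $D\subseteq A$ of deviators, $bp_D(M)$ is the set of blocking pairs that meet $D$. An agent is \emph{blocking} if it belongs to a blocking pair.
\end{definition}

We use the problem names of \cite{GKM}.

\begin{problemBox}
{\sc Deviator-sri} (respectively {\sc Deviator-Max-sri})\\
\textbf{Input:} An {\sc sri} instance and a set $D$ of its agents.\\
\textbf{Output:} A matching that minimises $|bp_D(M)|$ among all matchings (respectively among all maximum-cardinality matchings).
\end{problemBox}

{\sc Deviator-Max-smi} is the bipartite case of {\sc Deviator-Max-sri}. Taking $D=A$ in {\sc Deviator-sri} and {\sc Deviator-Max-smi} gives {\sc MinBP-AlmostStable-sri} and {\sc MinBP-AlmostStable-Max-smi}. The problems {\sc Deviator-BA-sri} and {\sc Deviator-BA-Max-sri} minimise the number of blocking agents in $D$.

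Call a CNF formula \emph{sparse} if each clause has between one and three literals and each variable occurs at most three times. Its \emph{size} $N$ is the number of variables plus the number of clauses. ETH \cite{IP} asserts that, for some $\varepsilon>0$, {\sc 3-sat} on $\nu$ variables has no deterministic $O(2^{\varepsilon\nu})$-time algorithm. The sparsification lemma \cite{IPZ}, followed by the usual replacement of each variable by a cycle of implications, gives the form that we need.

\begin{theorem}[\cite{IP,IPZ}]\label{thm:eth}
Under ETH there is an $\eta>0$ such that satisfiability of sparse formulas of size $N$ cannot be decided in $O(2^{\eta N})$ time.
\end{theorem}

\subsection{Related Work}

Abraham, Bir\'o and Manlove \cite{ABM} proved that {\sc MinBP-AlmostStable-sri} is {\sf NP-hard} and hard to approximate, and solved it in $n^{O(k)}$ time when the optimum is $k\geq1$. Bir\'o, Manlove and Mittal \cite{BMMi} obtained corresponding results for {\sc MinBP-AlmostStable-Max-smi}. Both problems stay {\sf NP-hard} for lists of length three \cite{BMMc,BMMi}, and both are {\sf W[1]-hard} in $k$ \cite{CHSY,Gupta}. The closest earlier lower bound that we know is due to Chen, Hermelin, Sorge and Yedidsion \cite{CHSY}. They exclude $f(k)n^{o(k)}$ time for the roommates problem under ETH, using lists of length five. No reduction with lists of bounded length can give Theorem~\ref{thm:main}, since its instances have only $2^{O(n)}$ matchings.

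Karlin, Oveis Gharan and Weber \cite{KOW} gave the first $2^{O(n)}$ bound on the number of stable matchings, and the base was later reduced \cite{PP,KWY}. The algorithm of Miyazaki and Tamaki \cite{MT} finds a largest weakly stable matching in a bipartite instance with ties in $O^*(22.74^{n})$ time, where $n$ counts the agents on one side. It is the closest precedent for our $2^{O(n)}$ upper bounds, although it concerns a different problem.

Tight superexponential lower bounds are known in other areas \cite{LMS,Socala,Cygan}. We borrow from Cygan et al.\ \cite{Cygan} the idea of grouping variables and guessing how often each group value occurs, so that an assignment becomes a permutation. Sums over many constraints also appear in the lower bound of Bonamy et al.\ \cite{Bonamy}, where they serve to reduce the number of constraints.

Attaching unsolvable gadgets to the ends of preference lists is a standard way to force agents to be matched; see \cite[Section~3.2]{GKM}. Our towers are related to the nested preference cycles with which Glitzner and Manlove \cite{GM} force some agent into $\Omega(\log n)$ blocking pairs. We order the levels differently, because we need this bound for the average agent. The sampling argument in Section~\ref{sec:upper} is of the kind used by Clarkson and Shor \cite{CS} and by Karger, Klein and Tarjan \cite{KKT}. The final step of our algorithm, truncating lists and then computing a weighted matching, follows \cite{GKM}.

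\section{Minimising Blocking Pairs is Superexponential under ETH}\label{sec:lower}

Both lower bounds come from one reduction, which we give in Section~\ref{sec:bip}. In Section~\ref{sec:general} we remove the cardinality constraint, using the following property of the instances that the reduction produces.

\begin{definition}[Repairability]
An instance is \emph{$P$-repairable} if, for every $j$ and every matching $M$ that leaves $j$ agents unmatched, there is a perfect matching with at most $|bp(M)|+Pj$ blocking pairs.
\end{definition}

In particular, a repairable instance has a perfect matching.

\subsection{Maximum Matchings in Bipartite Graphs}\label{sec:bip}

A \emph{block} of order $r$ consists of men $u_1,\dots,u_r$ and women $w_1,\dots,w_r$ with the lists
\[
u_i:\ w_1\ w_2\ \dots\ w_r,\qquad\qquad w_l:\ u_1\ u_2\ \dots\ u_r .
\]
Its perfect matchings correspond to permutations $\pi$, with $u_i$ matched to $w_{\pi(i)}$. The pair $\{u_i,w_l\}$ blocks exactly when $l<\pi(i)$ and $i<\pi^{-1}(l)$. The number of blocking pairs is therefore $\inv(\pi)$, the number of inversions of $\pi$.

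The \emph{entries} of the block are the variables $z_{i,l}$, equal to $1$ if $\pi(i)=l$ and to $0$ otherwise. A single man's list only allows an outsider to test whether his partner lies beyond some position. The men of a block together can reveal one entry, with either sign.

\begin{lemma}[Probes]\label{lem:probe}
Let $z$ be an entry of a block and let $\varepsilon\in\{+1,-1\}$. We can mark one insertion position in each man's list so that, for every $\pi$, exactly $\alpha+\varepsilon z$ men have their mark before their partner. Here $\alpha\in\{0,\dots,r\}$ does not depend on $\pi$. The same holds for the women.
\end{lemma}
\begin{proof}
Let $z=z_{i,l}$. For $\varepsilon=+1$, put the mark of $u_i$ immediately before $w_l$ and the mark of every other man immediately after $w_l$. The partners of $w_{l+1},\dots,w_r$ are counted, and the partners of $w_1,\dots,w_{l-1}$ are not. The partner of $w_l$ is counted exactly when he is $u_i$. The total is $r-l+z$. For $\varepsilon=-1$, exchange ``before'' and ``after'' to obtain $r-l+1-z$. The argument for the women is symmetric.
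\end{proof}

We call such a choice of marks a \emph{probe for $\varepsilon z$}.

\begin{theorem}\label{thm:reduction}
Let $F$ be a sparse formula of size $N$, let $h\geq1$ be an integer, and suppose that $r=3^h$ satisfies $r^{31}\leq N$. We can list $2^{O(N/h)}$ pairs $(I,k)$, in $N^{O(1)}$ time per pair, such that
\begin{enumerate}
\item[(i)] each $I$ is an $r^{40}$-repairable {\sc smi} instance with $\Theta(N/h)$ agents and lists of length at most $r^{20}$;
\item[(ii)] $F$ is satisfiable if and only if, for some listed pair, $I$ has a perfect matching with at most $k$ blocking pairs.
\end{enumerate}
All implied constants are independent of $h$.
\end{theorem}

\begin{proof}
We will use the inequality $r^{30}\leq N/r\leq N/h$ several times. The construction makes two guesses, and we output one pair $(I,k)$ for each of their joint outcomes.

\medskip\noindent\textbf{Step 1: storing assignments in permutations.}
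Call the variables and clauses of $F$ \emph{items}. Each item has a state in $\{1,2,3\}$. A variable is true exactly in state $1$. A clause with $p$ literals, in state $t$, \emph{selects} its literal number $\min\{t,p\}$. Thus $F$ is satisfiable if and only if the states can be chosen so that every selected literal is true.

Distribute the items over blocks of order $r$, with $rh$ items per block. Keep variables and clauses in separate blocks, and fill the last block of each kind with dummy items. The number $B_0$ of these blocks satisfies $rB_0=\Theta(N/h)$. Split the items of each block into $r$ \emph{bundles} of $h$ items. The states of a bundle form one of the $r$ words in $\{1,2,3\}^h$.

Our \textbf{first guess} is, for each block $b$, a lexicographically non-decreasing sequence of words $\omega^b_1,\dots,\omega^b_r$. There are $\binom{2r-1}{r}\leq4^r$ sequences per block, so this guess has $2^{O(N/h)}$ outcomes. A permutation $\pi_b$ gives bundle $i$ of block $b$ the word $\omega^b_{\pi_b(i)}$. Every choice of states arises from some guess and some permutations.

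A \emph{conflict} is an ordered pair $(z,z')$ of entries from two different blocks. It is \emph{active} if $zz'=1$. We create a multiset $\mathcal C$ of conflicts of two kinds.
\begin{itemize}
\item Consider an occurrence of a variable in a clause. Let the clause lie in bundle $i$ of block $b$, and the variable in bundle $i'$ of block $b'$. Add $(z^b_{i,l},z^{b'}_{i',l'})$ for all $l,l'$ such that giving these bundles the words $\omega^b_l$ and $\omega^{b'}_{l'}$ selects this literal and makes it false.
\item For each of the $B_0$ blocks $b$, create a new \emph{mirror} block $\bar b$ of order $r$. Add $r^2$ copies of $(z^b_{i,l},z^{\bar b}_{i,l'})$ for all $i,l,l'$ with $l+l'\neq r+1$.
\end{itemize}
There are now $B=2B_0$ blocks. Each takes part in at most $3rh\cdot r^2\leq r^4$ conflicts of the first kind and in $r^4(r-1)$ of the second, so in at most $\Delta=r^5$ altogether. For a tuple $\pi=(\pi_b)$ of permutations of all $B$ blocks, put
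\[
\Phi(\pi)=\sum_b\inv(\pi_b)+\sum_{(z,z')\in\mathcal C}zz',
\qquad\qquad K=B_0\binom r2 .
\]

\begin{claim}\label{cl:phi}
We always have $\Phi(\pi)\geq K$. Equality holds for some first guess and some $\pi$ if and only if $F$ is satisfiable.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:phi}]\renewcommand{\qedsymbol}{$\blacksquare$}
If $\pi_{\bar b}(i)=r+1-\pi_b(i)$ for all $i$, then $\inv(\pi_b)+\inv(\pi_{\bar b})=\binom r2$ and no conflict between $b$ and $\bar b$ is active. Otherwise at least $r^2>\binom r2$ of these conflicts are active. Hence $\Phi(\pi)\geq K$, with equality exactly when no conflict is active. Conflicts of the second kind can always be avoided by choosing the mirror permutations as above. Those of the first kind are all inactive exactly when every selected literal is true.
\end{proof}

\noindent\textbf{Step 2: leaving at most one product between two blocks.}
Probes will let us express one product $\pm zz'$ between any two blocks, whereas $\Phi$ may contain many. We remove this difficulty by partitioning $\mathcal C$ into \emph{classes}, treating copies of a conflict as different elements. A class \emph{joins} two blocks if they occur in two different conflicts of that class.

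\begin{claim}\label{cl:classes}
Let $s=r^{10}$. In polynomial time we can partition $\mathcal C$ into classes of size $s$ and at most $4r^{30}$ classes of size one, so that no block occurs twice in a class and no two blocks are joined by more than one class.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:classes}]\renewcommand{\qedsymbol}{$\blacksquare$}
Build classes of size $s$ one at a time. Call a block \emph{barred} if it occurs in the current class, or if an earlier class joins it to a block of the current class. Repeatedly add an unused conflict neither of whose blocks is barred. This preserves the two required properties.

A block occurs in at most $\Delta$ classes, so it is joined to at most $(2s-2)\Delta$ others. At any moment, therefore, at most $2s(1+(2s-2)\Delta)\leq4s^2\Delta$ blocks are barred. When the process cannot continue, every conflict outside the completed classes contains a barred block. There are at most $4s^2\Delta^2=4r^{30}$ such conflicts. Make each of them a class of its own, which joins no blocks.
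\end{proof}

For a class $R$, define
\[
S_R(\pi)=\sum_{(z,z')\in R}(z-z').
\]
Our \textbf{second guess} is an integer $\gamma_R$ with $|\gamma_R|\leq|R|$ for every class $R$. There are at most $B\Delta/s=B/r^5$ classes of size $s$, so the number of outcomes is at most
\[
(2r^{10}+1)^{B/r^5}\cdot 3^{4r^{30}}=2^{O(B+r^{30})}=2^{O(N/h)} .
\]
Let $q(y)=y(y-1)/2$, which is non-negative on the integers, and put
\[
\Psi(\pi)=\Phi(\pi)+\sum_R q\bigl(S_R(\pi)-\gamma_R\bigr).
\]
Then $\Psi\geq\Phi$. For any given $\pi$, the guess $\gamma_R=S_R(\pi)$ makes $\Psi(\pi)=\Phi(\pi)$. By Claim~\ref{cl:phi},
\begin{equation}\label{eq:equiv}
F\text{ is satisfiable}\iff\Psi(\pi)\leq K\text{ for some outcome of the guesses and some }\pi .
\end{equation}

Write $S_R=\sum_t\varepsilon_tz_t$, where $\varepsilon_t=\pm1$ and the $2|R|$ entries $z_t$ lie in different blocks. Since $z_t^2=z_t$,
\[
q(S_R-\gamma_R)=\sum_{t<t'}\varepsilon_t\varepsilon_{t'}z_tz_{t'}
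+\sum_t\Bigl(\frac{1-\varepsilon_t}{2}-\gamma_R\varepsilon_t\Bigr)z_t+\frac{\gamma_R(\gamma_R+1)}{2}.
\]
The two entries of a conflict $(z,z')\in R$ have opposite signs. They contribute $-zz'$ to the first sum, and this \emph{cancels the term of that conflict in $\Phi$}. Every other product belongs to a pair of blocks joined by $R$. Consequently
\begin{equation}\label{eq:psi}
\Psi(\pi)=\sum_b\inv(\pi_b)+\sum_{\{b,b'\}\text{ joined}}(\pm zz')+L(\pi)+\text{constant}.
\end{equation}
Here each joined pair contributes one product, of an entry of $b$ and an entry of $b'$, and $L$ is a linear form in the entries with integer coefficients. On each block, the absolute values of the coefficients of $L$ sum to at most $\Delta(s+1)\leq2r^{15}$. Each block is joined to fewer than $2r^{15}$ others.

\medskip\noindent\textbf{Step 3: constructing the preference lists.}
Let $\Lambda=r^{17}$. Greedily colour the blocks with $1,\dots,\Lambda$ so that joined blocks have different colours. The instance $I$ contains the agents of all blocks, with their internal lists, and we insert further agents into these lists. Agents inserted at the same position are ordered arbitrarily. In this step we count blocking pairs under the assumption that each block $b$ is matched internally according to $\pi_b$.

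\emph{Products.} Take a term $\varepsilon zz'$ of \eqref{eq:psi}, where $z$ belongs to $b$, $z'$ belongs to $b'$, and $b$ has the smaller colour. Every man of $b$ inserts all women of $b'$ at his mark in a probe for $\varepsilon z$. Every woman of $b'$ inserts all men of $b$ at her mark in a probe for $+z'$. No pair of agents is used twice, since there is only one term for $\{b,b'\}$. One of the new pairs blocks exactly when both its members have their marks before their partners. By Lemma~\ref{lem:probe}, the number that block is
\[
(\alpha+\varepsilon z)(\alpha'+z')=\varepsilon zz'+\varepsilon\alpha'z+\alpha z'+\alpha\alpha',
\qquad 0\leq\alpha,\alpha'\leq r .
\]
Subtract from $L$ all the linear terms created in this way, and call the result $L'$. On each block, the absolute values of the coefficients of $L'$ sum to at most $2r^{15}+2r^{16}\leq\Lambda$, as $r\geq3$. Thus $L'$ is a sum of terms $\pm z$, with at most $\Lambda$ terms per block.

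\emph{Linear terms.} An \emph{anchor} is a new man and a new woman. He lists only her, and she lists him last. Divide the blocks into $\lceil B/\Lambda\rceil$ batches of at most $\Lambda$ blocks, and give each batch $\Lambda$ anchors. For each block, assign its terms of $L'$ to different anchors of its batch. For a term $\varepsilon z$, the men of the block insert the anchor's woman according to a probe for $\varepsilon z$, and she lists them ahead of the anchor's man. When she is matched within her anchor, this creates $\alpha+\varepsilon z$ blocking pairs.

This completes $I$. Let $M_\pi$ be the perfect matching that matches the blocks according to $\pi$ and each anchor internally. By \eqref{eq:psi},
\begin{equation}\label{eq:count}
|bp(M_\pi)|=\Psi(\pi)+\kappa
\end{equation}
for an integer $\kappa$ that does not depend on $\pi$ and is computed along with $I$. Set $k=K+\kappa$. The instance has $2rB+2\Lambda\lceil B/\Lambda\rceil=\Theta(N/h)$ agents, and every list has length at most $r+r\Lambda+\Lambda\leq r^{19}$.

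\begin{claim}\label{cl:repair}
Every perfect matching of $I$ has the form $M_\pi$, and $I$ is $r^{40}$-repairable.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:repair}]\renewcommand{\qedsymbol}{$\blacksquare$}
Call the blocks and anchors \emph{units}, and give the anchors colour $\Lambda+1$. In each acceptable pair between different units, the man has the smaller colour. Let $M$ leave $j$ agents unmatched, and fix $c\in\{1,\dots,\Lambda\}$. The units of colour at most $c$ contain equally many men and women, and these women list only these men. Hence at most $j$ of these men are matched to women of colour greater than $c$. Summing over $c$, we see that $M$ has at most $\Lambda j$ pairs between different units. For $j=0$ this proves the first assertion.

In general, at most $(1+2\Lambda)j$ units contain an agent who is unmatched or is matched outside the unit. Rematch all these units internally to obtain a perfect matching. Every new blocking pair contains an agent from one of them. So there are at most $(1+2\Lambda)j\cdot2r\cdot r^{19}\leq r^{40}j$ new blocking pairs.
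\end{proof}

Claim~\ref{cl:repair} completes the proof of (i). Together with \eqref{eq:equiv} and \eqref{eq:count}, it also gives (ii).
\end{proof}

Theorem~\ref{thm:main}(a) follows, together with a version for each large list length.

\begin{corollary}\label{cor:smi}
Under ETH there are constants $\delta>0$ and $d_0$ such that {\sc MinBP-AlmostStable-Max-smi} cannot be solved in $O(2^{\delta n\log n})$ time and, for each fixed $d\geq d_0$, cannot be solved in $O(d^{\delta n})$ time on lists of length at most $d$. Both bounds also hold for {\sc Deviator-Max-smi} with all deviators on one side.
\end{corollary}
\begin{proof}
An algorithm for the problem decides $F$ when run on all instances from Theorem~\ref{thm:reduction}, because their maximum-cardinality matchings are perfect. We may assume that $N$ is large.

For the first bound take $h=\lfloor(\log_3N)/31\rfloor$. There are $2^{o(N)}$ instances, and each satisfies $n\log n=O(N)$. The total time would be $2^{o(N)+O(\delta N)}$, contradicting Theorem~\ref{thm:eth} for small $\delta$.

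For the second take $h=\lfloor(\log_3d)/20\rfloor$. The lists have length at most $d$, and $n\log d=O(N)$. The total time would be $2^{O(N/h+\delta N)}N^{O(1)}$, with absolute implied constants. This contradicts Theorem~\ref{thm:eth} when $\delta$ is small and $d_0$ is large.

Finally, if $D$ is the set of men, then $bp_D(M)=bp(M)$.
\end{proof}

\subsection{Matchings in General Acceptability Graphs}\label{sec:general}

Without the cardinality constraint, the instances above are trivial, since they have stable matchings. We now make it costly to leave their agents unmatched. We use two unsolvable gadgets. The first deals with a small number of unmatched agents, and the second with a large number.

For even $g\geq2$, a \emph{triad} consists of groups $G_0,G_1,G_2$ of sizes $g+1,g,g$, indexed modulo $3$. Fix an order on each group. An agent of $G_i$ lists $G_{i+1}$ first, then the rest of $G_i$, and then $G_{i-1}$, always following the fixed orders. The last agent of $G_0$ is the \emph{spare}.

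\begin{lemma}\label{lem:triad}
A triad without its spare has a stable perfect matching. Every matching of the whole triad has at least $g$ blocking pairs.
\end{lemma}
\begin{proof}
Without the spare, pair the first two agents of each group, then the next two, and so on. No pair within a group blocks, because its members follow a common order. No pair between $G_{i-1}$ and $G_i$ blocks, because agents of $G_i$ prefer their own group to $G_{i-1}$.

The whole triad has odd size, so a matching $M$ leaves some agent $v$ unmatched, say $v\in G_i$. Let $u\in G_{i-1}$. If $u$ is not matched into $G_i$, then $u$ blocks with $v$. Otherwise $M(u)\in G_i$ prefers $v$ to $u$, and so blocks with $v$. This gives $|G_{i-1}|\geq g$ different blocking pairs.
\end{proof}

The agents of a \emph{tower of height $H$} are the vectors in $\mathbb Z_3^H$. For $u\neq v$, let $\ell$ be the largest index with $u_\ell\neq v_\ell$, and define the score
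\[
\score(u,v)=\begin{cases}+\ell&\text{if }v_\ell=u_\ell+1,\\-\ell&\text{if }v_\ell=u_\ell-1.\end{cases}
\]
Thus $\score(v,u)=-\score(u,v)$. Agent $u$ lists all other agents $v$ by decreasing $\score(u,v)$, with equal scores ordered arbitrarily.

\begin{lemma}\label{lem:tower}
Every matching of a tower of height $H$ has at least $\frac12\bigl(\frac{H}{54}-1\bigr)3^H$ blocking pairs.
\end{lemma}
\begin{proof}
Fix a matching $M$. Let $\score(u)=\score(u,M(u))$, with $\score(u)=-\infty$ if $u$ is unmatched. Let $\beta(u)$ be the number of blocking pairs that contain $u$.

Fix $\ell\in\{1,\dots,H\}$ and put $a=3^{\ell-1}$. Partition the agents into $3^{H-\ell}$ \emph{cells} of size $3a$ according to their coordinates with index greater than $\ell$. Call $u$ \emph{low} if $\score(u)<-\ell$ and \emph{high} if $\score(u)>\ell$. The remaining agents are exactly those matched within their own cell. Cells have odd size, so each contains a low or a high agent. Let $X$ and $Y$ be the total numbers of low and high agents. The partner of a high agent is low, so
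\[
X\geq Y\qquad\text{and hence}\qquad X\geq 3^{H-\ell}/2 .
\]

Let $v$ be a low agent in a cell with $x$ low and $y$ high agents. It prefers everyone else in its cell to its current situation. In particular, it blocks with the other low agents there, so $\beta(v)\geq x-1$.

Next consider the $a$ agents $u$ of the cell with $u_\ell=v_\ell-1$, all of whom have $\score(u,v)=\ell$. If $\score(u)<\ell$, then $u$ blocks with $v$. If $\score(u)=\ell$, then $w=M(u)$ lies in the cell and has $w_\ell=v_\ell$ and $\score(w)=-\ell$. In this case $w\neq v$ and $\score(w,v)>-\ell$, so $w$ blocks with $v$. Different agents $u$ give different blocking pairs, and only high agents $u$ give none. Hence $\beta(v)\geq a-y$.

It follows that $\beta(v)+1\geq a/3$ unless the cell has both $x<a/3$ and $y>2a/3$. Such a cell has $x<y/2$, so all such cells together contain at most $Y/2\leq X/2$ low agents. Therefore at least $X/2\geq3^{H-\ell}/4$ agents satisfy $\beta(v)+1\geq3^{\ell-2}$.

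Multiply this count by $3^{\ell-2}$ and sum over $\ell$. For a fixed $v$, the numbers $3^{\ell-2}$ that are at most $\beta(v)+1$ sum to at most $\frac32(\beta(v)+1)$. We obtain
\[
\frac{H\,3^H}{36}\leq\frac32\sum_v(\beta(v)+1)=\frac32\bigl(2|bp(M)|+3^H\bigr),
\]
which rearranges to the stated bound.
\end{proof}

\begin{theorem}\label{thm:forcing}
Let $I$ be a $P$-repairable instance with $n$ agents, where $P$ is a positive integer. There is an {\sc sri} instance $J$ with complete lists and between $n$ and $3n+2^{O(P)}$ agents such that the minimum number of blocking pairs over all matchings of $J$ equals the minimum over the perfect matchings of $I$. Given $I$ and $P$, we can construct $J$ in time polynomial in its size.
\end{theorem}
\begin{proof}
Let $opt$ be the minimum number of blocking pairs of a perfect matching of $I$. Put
\[
H=54(8P+1),\qquad\sigma=3^H,\qquad g=20P^2\sigma .
\]
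By Lemma~\ref{lem:tower}, every matching of a tower of height $H$ has at least $4P\sigma$ blocking pairs.

We first construct an instance $J_0$ with incomplete lists. Add to $I$ a total of $P$ triads with parameter $g$ and $\lceil n/\sigma\rceil$ towers of height $H$. Call the spares and all tower agents \emph{wards}, and create one new \emph{guard} for each ward. Order the guards so that the $P$ triad guards come first, followed by the tower guards, one tower at a time. Extend the lists as follows:
\begin{align*}
\text{agent of }I&:\ \text{its list in }I,\text{ then all guards in order};\\
\text{guard}&:\ \text{all agents of }I\text{ in any order, then its ward};\\
\text{ward}&:\ \text{its guard, then its list in the triad or tower}.
\end{align*}
The number of agents is $n+2\sigma\lceil n/\sigma\rceil+P(3g+2)\leq3n+2^{O(P)}$.

Take an optimal perfect matching of $I$, match each ward to its guard, and match the rest of each triad as in Lemma~\ref{lem:triad}. Every ward has its first choice, and every agent of $I$ prefers its partner to all guards. So this is a perfect matching $M^*$ of $J_0$ with exactly $opt$ blocking pairs.

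\begin{claim}\label{cl:force}
Every matching $M'$ of $J_0$ has at least $opt$ blocking pairs.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:force}]\renewcommand{\qedsymbol}{$\blacksquare$}
Let $M$ consist of the pairs of $M'$ that lie within $I$. Call the agents of $I$ that are unmatched in $M$ \emph{fallen}, and let $j$ be their number. Each blocking pair of $M$ in $I$ also blocks $M'$, and by repairability there are at least $opt-Pj$ of them. It suffices to find $Pj$ blocking pairs that do not lie within $I$.

Call a guard \emph{taken} if it is matched to an agent of $I$. We use two observations. First, a guard that is not taken blocks with every fallen agent who is unmatched in $M'$ or matched to a later guard. Second, if all guards of a triad or tower are taken, then its agents can be matched only among themselves, so Lemma~\ref{lem:triad} or Lemma~\ref{lem:tower} applies to it.

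Suppose that $j\leq20P\sigma$. If no triad guard is taken, then each fallen agent blocks with all $P$ triad guards. If some triad guard is taken, then its triad contains at least $g\geq Pj$ blocking pairs.

Now suppose that $j>20P\sigma$, and consider the first $t=\lfloor j/(2\sigma)\rfloor$ towers. They have at most $j/2$ guards. So at least $j-P-j/2\geq j/4$ fallen agents are unmatched in $M'$ or matched to a guard later than all of these. If at least $4P$ guards of the first $t$ towers are not taken, we obtain $Pj$ blocking pairs. Otherwise, the number of towers with all their guards taken is at least
\[
t-4P\geq\frac{j}{2\sigma}-5P\geq\frac{j}{4\sigma}.
\]
Each of them contains at least $4P\sigma$ blocking pairs, which again gives $Pj$.
\end{proof}

Obtain $J$ from $J_0$ by appending all missing agents to the end of every list. No new pair blocks $M^*$, because $M^*$ is perfect. Conversely, take any matching of $J$ and discard its pairs that are unacceptable in $J_0$. Every pair that blocks the result in $J_0$ also blocks the original matching in $J$. By Claim~\ref{cl:force}, the optimum of $J$ is $opt$.
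\end{proof}

We can now prove Theorem~\ref{thm:main}(b).

\begin{corollary}\label{cor:sri}
Under ETH there is a $\delta>0$ such that neither {\sc MinBP-AlmostStable-sri} nor {\sc Deviator-sri} can be solved in $O(2^{\delta n\log\log n})$ time, even for complete lists.
\end{corollary}
\begin{proof}
For a sparse formula $F$ of sufficiently large size $N$, apply Theorem~\ref{thm:reduction} with $h=\lfloor(\log_3\log_2N)/80\rfloor$. This produces $2^{o(N)}$ pairs $(I,k)$, where each $I$ is $P$-repairable for $P=r^{40}\leq\sqrt{\log_2N}$. Apply Theorem~\ref{thm:forcing} to each $I$. Since $2^{O(P)}=N^{o(1)}$, each resulting instance has $n=\Theta(N/\log\log N)$ agents, and so $n\log\log n=O(N)$. The formula is satisfiable exactly when one of these instances has a matching with at most the corresponding $k$ blocking pairs. The supposed algorithm would therefore decide $F$ in $2^{o(N)+O(\delta N)}$ time, contradicting Theorem~\ref{thm:eth} for small $\delta$.
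\end{proof}

\section{Exact Algorithms}\label{sec:upper}

An instance with lists of length at most $d$ has at most $(d+1)^n\leq n^n$ matchings. Exhaustive search thus matches both bounds of Corollary~\ref{cor:smi}, even for {\sc Deviator-Max-sri}. In this section we show that Corollary~\ref{cor:sri} is also tight. None of the algorithms depends on ETH.

A \emph{prefix system} $W$ chooses an initial segment $W_u$ of the list of each agent $u$. A pair $\{u,v\}$ is \emph{mutual} in $W$ if $v\in W_u$ and $u\in W_v$. If $W_u$ is the set of agents that $u$ prefers to $M(u)$, then the mutual pairs are the blocking pairs of $M$.

\begin{lemma}\label{lem:cover}
Given an {\sc sri} instance and an integer $k\geq0$, we can list a family of prefix systems in $(2+k/n)^{O(n)}$ time with the following property. For every prefix system $W$ with at most $k$ mutual pairs, some listed system $R$ has the same mutual pairs and satisfies $W_u\subseteq R_u$ for all $u$.
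\end{lemma}
\begin{proof}
We describe a short certificate for $W$ from which a suitable $R$ can be computed. Let $\beta_u$ be the number of mutual pairs containing $u$, and let $m=n+2k$, so that $\sum_u(\beta_u+1)\leq m$. Say that $v$ \emph{courts} $u$ if $u\in W_v$. For $X\subseteq A$, let $Q_u(X)$ be the longest prefix of the list of $u$ that contains at most $\beta_u$ members of $X$ who court $u$. Then $W_u\subseteq Q_u(X)$. Also, $Q_u(X)$ can only shrink as $X$ grows, and $Q_u(\varnothing)$ is the whole list.

Every $X\subseteq A$ has a subset $Y$ such that
\begin{equation}\label{eq:sample}
|Y|\leq|X|/2\qquad\text{and}\qquad\sum_u\bigl|\{v\in X\cap Q_u(Y):v\text{ courts }u\}\bigr|\leq4m .
\end{equation}
To see this, put each member of $X$ into $Y$ by an independent fair coin toss. The term for $u$ is at most the number of tosses needed for $\beta_u+1$ successes, which has mean $2(\beta_u+1)$. By Markov's inequality, the second condition fails with probability less than $1/2$. The first fails with probability at most $1/2$.

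Applying \eqref{eq:sample} repeatedly gives a chain $A=X_0\supset X_1\supset\dots\supset X_t=\varnothing$. For $i<t$ and $v\in X_i$, define
\[
U_{i,v}=\{u:v\in Q_u(X_{i+1})\},\qquad c_{i,v}=|U_{i,v}\cap W_v| .
\]
By \eqref{eq:sample}, $\sum_{v\in X_i}c_{i,v}\leq4m$. The certificate consists of the numbers $\beta_u$, the chain, and the numbers $c_{i,v}$.

\emph{Decoding.} Work from $i=t-1$ down to $i=0$, and suppose that all sets $Q_u(X_{i+1})$ are known. Then each $U_{i,v}$ is known. As $W_v$ is a prefix, $U_{i,v}\cap W_v$ consists of the $c_{i,v}$ members of $U_{i,v}$ that $v$ ranks highest. So we know, for each $u$, which members of $X_i\cap Q_u(X_{i+1})$ court $u$. This determines $Q_u(X_i)$, because $Q_u(X_i)\subseteq Q_u(X_{i+1})$.

At the end, let $R_v$ be the longest prefix of $Q_v(X_1)$ that avoids the known set $U_{0,v}\setminus W_v$. Then $W_v\subseteq R_v$. Suppose that $\{u,v\}$ is mutual in $R$. From $v\in R_u\subseteq Q_u(X_1)$ we get $u\in U_{0,v}$, and then $u\in R_v$ implies $u\in W_v$. Symmetrically $v\in W_u$. Thus $R$ and $W$ have the same mutual pairs.

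\emph{Counting.} There are at most $\binom mn\leq(em/n)^n$ choices for the $\beta_u$, and at most $\prod_i2^{n/2^i}\leq4^n$ chains. Given the chain, the number of choices for $(c_{i,v})_{v\in X_i}$ is at most
\[
\binom{4m+|X_i|}{|X_i|}\leq\Bigl(\frac{5em}{|X_i|}\Bigr)^{|X_i|}\leq\Bigl(\frac{5em\,2^i}{n}\Bigr)^{n/2^i},
\]
since $(5em/a)^a$ increases with $a$ for $a\leq5m$. The product over $i$ is at most $4^n(5em/n)^{2n}$. Hence there are $2^{O(n)}(m/n)^{3n}$ candidate certificates. We enumerate them and decode each in polynomial time, discarding those for which some $c_{i,v}$ exceeds $|U_{i,v}|$.
\end{proof}

\begin{theorem}\label{thm:alg}
Given an {\sc sri} instance, a set $D$ of deviators and an integer $k\geq0$, we can find a largest matching $M$ with $|bp_D(M)|\leq k$, or report that there is none, in deterministic $(2+k/n)^{O(n)}$ time.
\end{theorem}
\begin{proof}
Form \emph{reduced lists} by deleting all pairs of two conformists, and apply Lemma~\ref{lem:cover} to them. Consider each listed $R$ with at most $k$ mutual pairs. Call an agent $v$ on the original list of $u$ \emph{admissible for $u$} if $R_u$ contains every agent on the reduced list of $u$ whom $u$ prefers to $v$. Call $u$ \emph{required} if $R_u$ is not its whole reduced list.

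Find a largest matching that uses only mutually admissible pairs and covers all required agents, if there is one. This is a maximum-weight matching computation, in which a pair has weight $1$ plus $n$ times its number of required members. Any pair that contains a deviator and blocks this matching is mutual in $R$, so there are at most $k$ such pairs. Return the largest matching found over all $R$.

Conversely, let $M$ satisfy $|bp_D(M)|\leq k$. Let $W_u$ consist of the agents on the reduced list of $u$ whom $u$ prefers to $M(u)$. The mutual pairs of $W$ are those of $bp_D(M)$. For the system $R$ that Lemma~\ref{lem:cover} provides for $W$, the matching $M$ uses only mutually admissible pairs and covers all required agents. So the algorithm finds a matching at least as large as $M$.
\end{proof}

It remains to bound the value of $k$ needed when there is no cardinality constraint. We use Edmonds' matching polytope theorem \cite{Edmonds}. It states that a non-negative vector on the edges of a graph is a convex combination of matchings if and only if its sum at each vertex is at most $1$ and its sum inside each vertex set $S$ of odd size is at most $(|S|-1)/2$.

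\begin{lemma}\label{lem:nlogn}
Every {\sc sri} instance has a matching with at most $n\ln n$ blocking pairs.
\end{lemma}
\begin{proof}
Let $E$ be the set of acceptable pairs. For $x\in[0,1]^E$ and an ordered acceptable pair $(u,v)$, put $y_{uv}=1-\sum_{w\succ_uv}x_{uw}$. Define $\varphi(y)=y^2/(1+y)$ for $y\geq0$ and $\varphi(y)=0$ for $y<0$. This function is continuous and non-decreasing, and $\varphi(1)=1/2$. By Brouwer's fixed point theorem, some $x\in[0,1]^E$ satisfies
\[
x_{uv}=\varphi\bigl(\min\{y_{uv},y_{vu}\}\bigr)\qquad\text{for all }\{u,v\}\in E .
\]
For $y>0$ we have
\begin{equation}\label{eq:recip}
y-\varphi(y)>0\qquad\text{and}\qquad\frac1{y-\varphi(y)}=\frac1y+1 .
\end{equation}
Since $x_{uv}\leq\varphi(y_{uv})$, induction along the list of $u$ shows that every $y_{uv}$ is positive and that $\sum_vx_{uv}<1$.

Let $u\in S\subseteq A$. Start from $1$ and subtract, in the order of the list of $u$, only those $x_{uv}$ with $v\in S$. Just before $x_{uv}$ is subtracted, the current value $y$ is at least $y_{uv}$, so $x_{uv}\leq\varphi(y)$. By \eqref{eq:recip}, the reciprocal of the current value grows by at most $1$ in each of at most $|S|-1$ steps. Hence $\sum_{v\in S}x_{uv}\leq1-1/|S|$. Summing over $u\in S$ shows that $x$ has total at most $(|S|-1)/2$ inside $S$. By Edmonds' theorem, there is a random matching $M$ that contains each pair $\{u,v\}$ with probability $x_{uv}$.

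Charge each acceptable pair $\{u,v\}$ to a member $u$ with $y_{uv}\leq y_{vu}$. The pair can block only if $v\succ_uM(u)$, which has probability $y_{uv}-x_{uv}$. By \eqref{eq:recip}, the reciprocal of this probability is $1/y_{uv}+1$. The reciprocals start at $1$ and never decrease along the list of $u$. So the $i$th pair charged to $u$ blocks with probability at most $1/(i+1)$, and
\[
\mathbb E\,|bp(M)|\leq n\sum_{i=1}^{n-1}\frac1{i+1}\leq n\ln n .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:upper}
{\sc Deviator-sri} can be solved in $2^{O(n\log\log n)}$ time. {\sc Deviator-BA-sri} and {\sc Deviator-BA-Max-sri} can be solved in $2^{O(n)}$ time.
\end{corollary}
\begin{proof}
For the first problem, run Theorem~\ref{thm:alg} with $k=0,1,2,\dots$ until a matching is found. By Lemma~\ref{lem:nlogn}, this happens for some $k\leq n\ln n$, so the total time is $(2+\ln n)^{O(n)}$.

For the other two, run Theorem~\ref{thm:alg} with $k=0$ and with each subset $D'\subseteq D$ as the set of deviators. Return the matching for a largest $D'$ for which one is found. For {\sc Deviator-BA-Max-sri}, consider only those $D'$ for which the matching found has maximum cardinality in the instance.
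\end{proof}

\section{Conclusion}\label{sec:conclusion}

Table~\ref{tab:results} summarises our bounds. Under ETH, minimising blocking pairs is harder than minimising blocking agents, and requiring maximum cardinality makes it harder still. The lower bounds need no conformists, and the upper bounds allow any number of them.

\begin{table}[ht]
\centering
\caption{Running times for $n$ agents. Upper bounds are unconditional and hold for every $D$. Lower bounds assume ETH and hold for $D=A$. They hold for complete lists in the left column and for bipartite instances in the right column.}
\label{tab:results}
\medskip
\begin{tabular}{lcc}
\toprule
Objective & All matchings & Maximum-cardinality matchings\\
\midrule
Blocking deviators & $2^{O(n)}$ [C\ref{cor:upper}] & $2^{O(n)}$ [C\ref{cor:upper}]\\
Blocking pairs meeting $D$ & $2^{\Theta(n\log\log n)}$ [C\ref{cor:sri}, C\ref{cor:upper}] & $2^{\Theta(n\log n)}$ [C\ref{cor:smi}]\\
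\bottomrule
\end{tabular}
\end{table}

Several questions remain. Our lower bounds are asymptotic and their constants are very small; how far can the constants in the exponents be narrowed down? Theorem~\ref{thm:reduction} produces many instances from one formula, and it would be interesting to know whether a single instance suffices. Finally, our cancellation argument depends on the objective being a sum. What is the optimal running time for the minimax objective of \cite{GM}, which bounds the number of blocking pairs at each agent?

\end{document}
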